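\documentclass[11pt]{article}
\usepackage[hmargin=2.5cm,vmargin=2.4cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\go}{\gamma^{\mathrm{o}}}
\newcommand{\pss}{\textup{\textsc{pss}}_{\textup{\textsc{sp}}}}
\newcommand{\mh}{\widehat{m}}

\begin{document}

\title{A Short Proof of the Local Oracle Property for Semiparametric Class-Specific Index Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the local oracle property of the separation-penalty estimator of Teng, Fan, Chiang, and Lim. One uniform bound over half-spaces yields a Lipschitz bound for the leave-one-out sum of squares, and the separation penalty then acts as an exact penalty. The proof needs no limit for the derivatives of the kernel estimator, no Hessian, and no convergence rate for the oracle estimator. It uses less smoothness than the original and covers a larger region. The original condition on the tuning parameter, $\lambda>n^{\alpha}$ for a small $\alpha>0$, needs a correction. When the response has $q$ finite moments, we prove the theorem for $\alpha>1/q$, and for $\alpha=1/q$ with bounded covariates. A counterexample shows that it is false for every $\alpha<1/q$.
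\end{abstract}

\section{Introduction}

Regression data often come from several subpopulations whose labels were never recorded. One way to fit such data is to give each subject its own coefficient vector and to penalize the distance from that vector to the nearest of $k$ class centers. \citet{tfcl}, henceforth TFCL, developed this approach for index regression with an unknown response function. Their central result, Theorem 2, is a local oracle property: with probability tending to one, the estimator computed from the true labels is a local minimizer of the penalized criterion. This result gives recovery of the latent partition and carries their limit theorems from known labels to estimated ones.

The proof in TFCL compares a competing parameter with its class averages, and then compares those averages with the oracle. It rests on uniform expansions of the kernel estimator and two of its derivatives, convergence of the Hessian, and a further expansion in the subject coefficients. A convergence rate, obtained through degenerate $U$-statistics, places the oracle inside the region where the comparison is made.

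Our proof moves each subject coefficient to the center that the competing parameter already assigns to its true class. This removes the whole penalty, and the resulting point cannot beat the oracle, by the definition of the oracle. It remains to bound the change in the sum of squares. Sampling errors of order $h^2$, where $h$ is the bandwidth, can be tolerated in that bound. Since $h^2$ is much larger than $n^{-1/2}$, an elementary estimate for empirical distribution functions is enough. The comparison holds for all centers in a fixed neighborhood of the truth, so the oracle only has to be consistent.

The theorem cannot be proved exactly as printed. TFCL assume four moments of the response and allow $\lambda>n^{\alpha}$ with $\alpha$ arbitrarily small. Once their smoothness and density conditions are read so that both can hold (Remark \ref{rem:reading}), their statement is true for $\alpha\ge 1/4$ and false for $\alpha<1/4$. We prove both assertions. Every $\alpha>0$ is allowed when the response has all moments, as with normal, logistic, or Gamma errors.

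Comparison with group averages goes back at least to the oracle theorems of \citet{ke} and \citet{mahuang} for fusion penalties. Penalties that shrink toward centers were studied by \citet{tang} and \citet{he}. The results closest to that of TFCL are the local oracle theorems of \citet{tengchiang} for an index distribution model and of \citet{elliptical} and \citet{classification} for quadratic losses. Our tools are classical. The comparison step is the exact penalty principle of Eremin and Zangwill, in the form given by \citet[Proposition 2.4.3]{clarke}; see \citet{burke} for its history. Bounding kernel sums by integration by parts against an empirical distribution function is due to \citet{nadaraya} and \citet{schuster}. Consistency follows from the usual compactness argument for least squares \citep{jennrich,ichimura}. What we add is the Lipschitz bound in Lemma \ref{lem:lip} and the sharp exponent.

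Section \ref{sec:model} recalls the model and the criterion, Section \ref{sec:main} states the results, and Section \ref{sec:end} discusses their scope. Notation and assumptions are collected in Appendices \ref{app:not} and \ref{app:ass}. Appendices \ref{app:lem} and \ref{app:main} contain the entire proof of the oracle property, and Appendix \ref{app:counter} gives the counterexample.

\section{The Class-Specific Index Model and the Separation Penalty}\label{sec:model}

Let $(X_i,Y_i,C_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,C)$, where $X\in\mathbb{R}^p$ and the label $C\in\{1,\dots,k\}$ is unobserved. Put $Z=(1,X^\top)^\top$. For $\gamma=(\gamma_1,\dots,\gamma_k)$ with $\gamma_c\in\mathbb{R}^{p+1}$, write $\xi_\gamma=\gamma_C^\top Z$ for the index. The model is
\begin{equation}
Y=m(\xi_{\go})+U,\qquad \E[U\mid X,C]=0,
\end{equation}
with $m$ unknown. A prescribed block of coordinates, possibly empty, is common to all $\gamma_c$, and the first two coordinates of $\gamma_1$ are $(0,1)$. The free coordinates range over a compact set $\Gamma$ that has the true value in its interior; we write $\gamma\in\Gamma$. The model is identifiable in the sense used in Appendix E of TFCL:
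\begin{equation}\label{eq:id}
\text{for }\gamma\in\Gamma\setminus\{\go\},\quad m(\xi_{\go})\text{ is not almost surely a function of }\xi_\gamma.
\end{equation}

The kernel $K$ is a symmetric density that is positive on $(-1,1)$, vanishes elsewhere, and has a Lipschitz derivative on $\mathbb{R}$. This includes the biweight kernel, which is, up to scale, the continuous kernel specified by the conditions of TFCL. For a vector of indices $v\in\mathbb{R}^n$, define, with $0/0=0$,
\[
S_i(v)=\sum_{l\ne i}K\Big(\frac{v_l-v_i}{h}\Big),\quad
\mh_i(v)=\frac{1}{S_i(v)}\sum_{l\ne i}K\Big(\frac{v_l-v_i}{h}\Big)Y_l,\quad
F(v)=\frac12\sum_{i=1}^n\big(Y_i-\mh_i(v)\big)^2 .
\]
The subject coefficients $\beta=(\beta_1,\dots,\beta_n)$ share the common block of $\gamma$. Criterion (3.2) of TFCL is therefore
\begin{equation}\label{eq:crit}
\pss(\beta,\gamma)=F(\beta_1^\top Z_1,\dots,\beta_n^\top Z_n)+\lambda\sum_{i=1}^n\min_{1\le c\le k}\|\beta_i-\gamma_c\|_1 .
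\end{equation}
Let $u_i(\gamma)=\gamma_{C_i}^\top Z_i$. An \emph{oracle estimator} $(\widehat\beta^{or},\widehat\gamma^{or})$ consists of a minimizer $\widehat\gamma^{or}$ of $F(u(\gamma))$ over $\Gamma$ and the coefficients $\widehat\beta^{or}_i=\widehat\gamma^{or}_{C_i}$. If there are several minimizers, our results apply to each of them.

\section{The Local Oracle Property}\label{sec:main}

\subsection{Exactness of the Separation Penalty}

Let $D=\min_{c\ne\ell}\|\go_c-\go_\ell\|_1$ and $R_n=\max_i\|Z_i\|_\infty\ge1$, and define
\[
\mathcal{T}_n=\Big\{(\beta,\gamma):\ \gamma\in\Gamma,\ \ \max_c\|\gamma_c-\go_c\|_1\le D/4,\ \ \max_i\|\beta_i-\gamma_{C_i}\|_1\le h^2/R_n\Big\}.
\]
Appendix \ref{app:ass} restates assumptions A1--A7 of TFCL, including their region $B_n\times\Gamma_n$, and lists the weaker conditions H1--H5 that we use. In those conditions, $\E|Y|^q<\infty$ and $\lambda>n^\alpha$.

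\begin{thm}\label{thm:main}
Assume H1--H5, with either $\alpha>1/q$, or $\alpha=1/q$ and $X$ bounded. With probability tending to one, $\mathcal{T}_n$ contains $B_n\times\Gamma_n$, every oracle estimator is an interior point of $\mathcal{T}_n$, and
\begin{equation}\label{eq:exact}
\pss(\beta,\gamma)\ge F(u(\gamma))+\frac{\lambda}{2}\sum_{i=1}^n\|\beta_i-\gamma_{C_i}\|_1\quad\text{for all }(\beta,\gamma)\in\mathcal{T}_n .
\end{equation}
The minimizers of $\pss$ over $\mathcal{T}_n$ are then exactly the oracle estimators. In particular, \eqref{eq:crit} has a local minimizer $(\widehat\beta,\widehat\gamma)$ with
\[
P\big((\widehat\beta,\widehat\gamma)=(\widehat\beta^{or},\widehat\gamma^{or})\big)\longrightarrow1 .
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The last assertion is the conclusion of Theorem 2 of TFCL. We also obtain the comparison sought in their proof: every point of $B_n\times\Gamma_n$ that is not an oracle estimator has a strictly larger criterion value than the oracle. Since the centers are distinct on $\mathcal{T}_n$, assigning each $\widehat\beta_i$ to its nearest center recovers all the labels.

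\subsection{The Size of the Tuning Parameter}

The lower bound on $\alpha$ in Theorem \ref{thm:main} cannot be reduced.

\begin{thm}\label{thm:counter}
Let $q\ge4$, $0<\alpha<1/q$, and $\lambda=2n^\alpha$. There is an identifiable model that satisfies A1--A7 and $\E|Y|^q<\infty$ in which, with probability tending to one, no oracle estimator is a local minimizer of \eqref{eq:crit}.
\end{thm}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

Assumptions A1--A7 give H1--H5 with $q=4$, and they force $X$ to be bounded (Remark \ref{rem:reading}). They therefore imply the local oracle property if and only if $\alpha\ge1/4$.

\begin{rem}\label{rem:gap}
Appendix F of TFCL bounds the term $I_{11}$ by Markov's inequality at a fixed $\beta$ and then uses the bound for all $\beta$ at once. A competitor chosen after seeing the data can move only the subject with the largest error, so $\lambda$ must dominate that error. The statement for one fixed competitor does hold for every $\alpha>0$, and Remark \ref{rem:fixed} derives it from our proof.
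\end{rem}

\section{Concluding Remarks and Open Questions}\label{sec:end}

The local oracle property follows from a Lipschitz bound on the loss and distinctness of the oracle centers. The convergence rate and limit law of the oracle estimator, and hence its membership in the shrinking set $\Gamma_n$, are the subject of a separate result, Theorem 1 of TFCL. We neither use nor reprove that result. The corrected condition on $\alpha$ should accompany the results that TFCL deduce from the oracle property.

The region $\mathcal{T}_n$, like the original one, is defined through the true labels, so the theorem does not say which local minimizer an algorithm will find. Index densities that decay to zero, as with normal covariates, are excluded by both A5 and H4. The correct size of $\lambda$ in that setting is not settled here.

\appendix
\section*{Appendix}

\section{Notation}\label{app:not}

\begin{center}
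\begin{tabular}{@{}p{0.17\textwidth}p{0.76\textwidth}@{}}
\toprule
Symbol & Meaning\\
\midrule
$W$, $W_*$ & $W=(I(C=1),\dots,I(C=k))^\top\otimes Z$, so that $\xi_\gamma$ is linear in $W$; $W_*$ is the gradient of $\xi_\gamma$ in the free coordinates of $\gamma$\\
$f_\gamma$, $m_\gamma$ & the density of $\xi_\gamma$ and the regression function $m_\gamma(t)=\E[Y\mid\xi_\gamma=t]$\\
$u_i$, $e_i$ & $u_i(\gamma)$ and $Y_i-m_\gamma(u_i)$, for the value of $\gamma$ under discussion\\
$l\sim j$ & $|u_l-u_j|\le3h$\\
$\sigma_j^2$ & $1+(nh)^{-1}\sum_{l\sim j}Y_l^2$\\
$\lesssim$, $O(\cdot)$ & bounds up to a factor depending only on $K$ and the constants $L,a$ in H3, H4\\
\bottomrule
\end{tabular}
\end{center}

\section{Assumptions}\label{app:ass}

\subsection{The Assumptions of TFCL}

Write $M_{s,t}(w,x)=(-1)^t\E[m(\xi_{\go})^s(W_*-w_*)^{\otimes t}\mid\xi_\gamma=x]$, so that $M_{1,0}=m_\gamma$.
\begin{itemize}
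\item[A1.] $h=h_0n^{-\delta}$ with $h_0>0$ and $1/8<\delta<1/5$.
\item[A2.] $Y$ has a fourth moment, and the coordinates of $X$ are sub-Gaussian.
\item[A3.] The derivatives of $f_\gamma$ up to order $4$, and those of $M_{s,t}$ up to order $t+2$ ($s\le1$, $t\le2$), are bounded and Lipschitz in $(x,\gamma)$, uniformly over the sample points $w$.
\item[A4.] $B_n\times\Gamma_n$ is the region where $\max_i\|\beta_i-\go_{C_i}\|_1$ and $\max_c\|\gamma_c-\go_c\|_1$ are at most $\phi_n=\phi_0n^{-2/5}/\log n$, for a constant $\phi_0>0$.
\item[A5.] For a constant $a_1>0$, $\min_i\inf_{\gamma\in\Gamma}f_\gamma(u_i(\gamma))\ge a_1$ with probability tending to one.
\item[A6.] $\E[U^2\dot m\dot m^\top]$ and $\E[\dot m\dot m^\top]$ are invertible, where $\dot m=m'(\xi_{\go})(W_*-\E[W_*\mid\xi_{\go}])$.
\item[A7.] The true centers are more than $4\phi_n$ apart, and $\lambda>n^\alpha$ for a fixed $\alpha>0$.
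\end{itemize}
TFCL display only the highest derivatives in A3, but use the bounds for the lower ones as well, for instance in their Appendix G. In A7 they describe $\alpha$ as sufficiently small.

\begin{rem}\label{rem:reading}
By independence, A5 gives $P(f_\gamma(\xi_\gamma)\ge a_1)^n\to1$, so $f_\gamma(\xi_\gamma)\ge a_1$ almost surely. A density that is continuous on all of $\mathbb{R}$ cannot have this property, because it takes values in $(0,a_1)$ on a nonempty open set. If A3 were imposed on the whole line, no model would satisfy the assumptions and the theorem would be vacuous. We therefore impose A3 on the support of $\xi_\gamma$, taken to be an interval.

That interval has length at most $1/a_1$, so each $\xi_\gamma$ is bounded. Varying one free coordinate of $\gamma$ at a time shows that $W_*$ is bounded. Subtraction then bounds the regressor whose coefficient is normalized to one. Hence $X$ is bounded. Theorem \ref{thm:main} itself does not depend on this reading, since it uses only the conditions below.
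\end{rem}

\subsection{The Conditions Used in the Proof}

\begin{itemize}
\item[H1.] $h=h_0n^{-\delta}$ with $h_0>0$ and $0<\delta\le1/5$.
\item[H2.] $\E|Y|^q<\infty$ for some $q\ge2$, and the coordinates of $X$ are sub-Gaussian.
\item[H3.] For some $L$ and all $\gamma\in\Gamma$, we have $f_\gamma\le L$, and $m_\gamma$ is $L$-Lipschitz and bounded by $L$ on the support of $\xi_\gamma$.
\item[H4.] For some $a>0$, with probability tending to one, $\int_{u_i-h/2}^{u_i+h/2}f_\gamma\ge ah$ for all $i$ and all $\gamma\in\Gamma$.
\item[H5.] $D>0$ and $\lambda>n^\alpha$.
\end{itemize}
Conditions H1, H2, H3, and H5 are contained in A1, A2, A3, and A7. For H4, assumptions A3 and A5 give $f_\gamma\ge a_1/2$ at all points of the support within $h/2$ of $u_i$, once $n$ is large. The support has length at least $1/L$, so it contains at least half of this window. Thus H4 holds with $a=a_1/4$.

We extend each $m_\gamma$ to $\mathbb{R}$ with the same bound and Lipschitz constant.

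\section{Technical Lemmas}\label{app:lem}

Throughout, $n$ is large. Call $g$ a \emph{window function at} $t$ if it vanishes outside $[t-2h,t+2h]$ and has Lipschitz constant $O(1/h)$. With $r=k(p+1)$, define
\[
\Delta_n=\max_{s=0,1}\ \sup_{b\in\mathbb{R}^r,\,t\in\mathbb{R}}\Big|\frac1n\sum_{i=1}^nY_i^sI(b^\top W_i\le t)-\E\big[Y^sI(b^\top W\le t)\big]\Big|,\qquad
\eta_n=\Delta_n+\frac{1+\max_i|Y_i|}{n}.
\]

\begin{lem}\label{lem:emp}
Under H1--H3, $\max_i|Y_i|=o_p(n^{1/q})$ and $\eta_n=o_p(h^2)$. Moreover, for every sample, every $\gamma\in\Gamma$, and every window function $g$,
\begin{equation}\label{eq:window}
\Big|\frac1n\sum_{i=1}^ng(u_i)-\int gf_\gamma\Big|+\Big|\frac1n\sum_{i=1}^ne_ig(u_i)\Big|\lesssim\Delta_n .
\end{equation}
In particular, $\gamma$ and $g$ may depend on the data.
\end{lem}

\begin{proof}
The bound on the maximum holds because $nP(|Y|>\epsilon n^{1/q})\to0$ for every $\epsilon>0$. For $\Delta_n$ we use three textbook facts, in which the $\varepsilon_i$ are independent uniform signs.
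\begin{itemize}
\item[(i)] For i.i.d.\ $\zeta_i$ and a class of integrable functions $G$, $\E\sup_G|\sum_i(G(\zeta_i)-\E G(\zeta_i))|\le2\E\sup_G|\sum_i\varepsilon_iG(\zeta_i)|$ \citep[Lemma 2.3.1]{vw}.
\item[(ii)] Half-spaces cut at most $N=(n+1)^{r+1}$ subsets out of $n$ points of $\mathbb{R}^r$ \citep[Chapter 4]{dl}.
\item[(iii)] For $N$ vectors $x\in\mathbb{R}^n$, $\E\max_x|\sum_i\varepsilon_ix_i|\le\sqrt{2\log(2N)}\,\max_x\|x\|_2$ \citep[Chapter 2]{dl}.
\end{itemize}
Applying (i), and then (ii) and (iii) conditionally on the data, gives
\[
\E\Delta_n\le2\big(1+\sqrt{\E Y^2}\,\big)\sqrt{2\log(2N)/n}=o(h^2).
\]
Since $n^{1/q-1}\le n^{-1/2}=o(h^2)$, we get $\eta_n=o_p(h^2)$.

A compactly supported Lipschitz function $G$ satisfies $G(x)=-\int G'(t)I(x\le t)\,dt$. By Fubini's theorem,
\[
\Big|\frac1n\sum_{i=1}^nY_i^sG(u_i)-\int m_\gamma^s\,Gf_\gamma\Big|\le\Delta_n\int|G'|,\qquad s=0,1 .
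\]
Use this with $(s,G)=(0,g)$, $(1,g)$, and $(0,m_\gamma g)$; in each case $\int|G'|\lesssim1$. The first choice bounds the first term of \eqref{eq:window}. The last two have the same centering $\int m_\gamma gf_\gamma$, so their difference bounds the second term.
\end{proof}

Let $\Omega_n$ be the event that $\eta_n\le h^2$ and the inequalities in H4 hold. Then $P(\Omega_n)\to1$. The next lemma is deterministic.

\begin{lem}\label{lem:lip}
Assume H1--H4. On $\Omega_n$, for all $\gamma\in\Gamma$ and all $d\in\mathbb{R}^n$ with $\|d\|_\infty\le h^2$,
\begin{align}
\max_j|\mh_j(u)-m_\gamma(u_j)|&\lesssim h,\label{eq:fit}\\
|F(u+d)-F(u)|&\lesssim\sum_{j=1}^n\big(|Y_j|+\sigma_j^2\big)|d_j|.\label{eq:lip}
\end{align}
\end{lem}

\begin{proof}
Let $v$ lie on the segment from $u$ to $u+d$. We write $S_i$ and $\mh_i$ for the values at $v$.

\emph{Step 1: counting.} The number of $u_l$ in an interval $J$ differs from $n\int_Jf_\gamma$ by at most $2nh^2$. By H3, any interval of length $h$ thus contains $O(nh)$ of the $u_l$, and so $O(nh)$ of the $v_l$. By H4, at least $anh/2$ indices $l$ have $|u_l-u_i|\le h/2$, and these have $|v_l-v_i|\le3h/4$. Hence $S_i\ge a_0nh$ for all $i$, with $a_0>0$ depending only on $K$ and $a$. In particular, $F$ is continuously differentiable near $v$.

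Fix $j$. Since $|e_l|\le|Y_l|+L$, the upper count and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mom}
\sum_{l\sim j}|e_l|^s\lesssim nh\,\sigma_j^s,\qquad s=1,2 .
\end{equation}
Put $\tau_j=(nh^3)^{-1}\sum_{l\sim j}|e_ld_l|$ and $\epsilon_j=h(1+\tau_j)$. Then \eqref{eq:mom} gives $1+\tau_j\lesssim\sigma_j$.

\emph{Step 2: the fitted values near $v_j$.} Let $g$ be a window function at $v_j$. Both $g(u_l)$ and $g(v_l)$ vanish unless $l\sim j$, and $|g(v_l)-g(u_l)|\lesssim|d_l|/h$. By \eqref{eq:window},
\begin{equation}\label{eq:cancel}
\Big|\sum_le_lg(v_l)\Big|\lesssim nh^2+\frac1h\sum_{l\sim j}|e_ld_l|=nh\,\epsilon_j .
\end{equation}
Suppose $|v_i-v_j|\le h$. Then $\mh_i$ is a convex combination of responses $Y_l$ with $l\sim j$, and each of these equals $m_\gamma(u_j)+e_l+O(h)$. Apply \eqref{eq:cancel} to $g(x)=K((x-v_i)/h)$. The omitted term $l=i$ is harmless because $|e_i|\lesssim n\eta_n\le nh^2$. Dividing by $S_i$, we obtain $\mh_i=m_\gamma(u_j)+O(\epsilon_j)$. Taking $d=0$ and $i=j$ proves \eqref{eq:fit}. In general,
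\begin{equation}\label{eq:res}
Y_l-\mh_i=e_l+O(\epsilon_j)\qquad\text{whenever }|v_i-v_j|\le h\text{ and }|v_l-v_j|\le h .
\end{equation}

\emph{Step 3: the gradient.} Write $\partial_j=\partial/\partial v_j$. For $i\ne j$, the quotient rule gives
\[
\partial_j\mh_i=K'\Big(\frac{v_j-v_i}{h}\Big)\frac{Y_j-\mh_i}{hS_i},
\]
and translation invariance gives $\partial_j\mh_j=-\sum_{i\ne j}\partial_i\mh_j$. As $K'$ is odd,
\begin{equation}\label{eq:grad}
h\,\partial_jF(v)=\sum_iK'\Big(\frac{v_i-v_j}{h}\Big)\bigg[\frac{(Y_i-\mh_i)(Y_j-\mh_i)}{S_i}+\frac{(Y_i-\mh_j)(Y_j-\mh_j)}{S_j}\bigg].
\end{equation}
Only indices with $|v_i-v_j|\le h$ contribute. For these, \eqref{eq:res} shows that both numerators equal $e_ie_j+O\big(\epsilon_j(|e_i|+|e_j|+\epsilon_j)\big)$. Summing the errors with \eqref{eq:mom} yields
\[
h\,\partial_jF(v)=\frac{e_j}{nh}\sum_ie_ig_j(v_i)+O\big(\epsilon_j(|e_j|+\sigma_j)\big),
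\]
where
\[
g_j(x)=K'\Big(\frac{x-v_j}{h}\Big)\Big(\frac{nh}{S(x)}+\frac{nh}{S_j}\Big),\qquad
S(x)=\max\Big\{a_0nh,\ \sum_lK\Big(\frac{v_l-x}{h}\Big)-K(0)\Big\};
\]
note that $S(v_i)=S_i$. By Step 1, $S$ has Lipschitz constant $O(n)$. Hence $nh/S$ is bounded and has Lipschitz constant $O(1/h)$, and $g_j$ is a window function at $v_j$. Now \eqref{eq:cancel} gives
\begin{equation}\label{eq:gradbound}
|\partial_jF(v)|\lesssim(1+\tau_j)(|e_j|+\sigma_j)\lesssim|Y_j|+\sigma_j^2+\tau_j|e_j| .
\end{equation}

\emph{Step 4: summation.} The relation $\sim$ is symmetric, and $2|e_ld_le_jd_j|\le e_l^2d_j^2+e_j^2d_l^2$. By \eqref{eq:mom} and $|d_j|\le h^2$,
\[
\sum_j\tau_j|e_jd_j|=\frac{1}{nh^3}\sum_j\sum_{l\sim j}|e_ld_le_jd_j|\le\frac{1}{nh^3}\sum_jd_j^2\sum_{l\sim j}e_l^2\lesssim\sum_j\sigma_j^2|d_j| .
\]
Together with \eqref{eq:gradbound} and the mean value theorem, this proves \eqref{eq:lip}.
\end{proof}

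\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We work on $\Omega_n$. There $F(u(\gamma))$ is continuous on the compact set $\Gamma$, so an oracle estimator exists.

\emph{Consistency of the oracle.} Let $\mathcal{M}$ be the set of $L$-Lipschitz functions $\mu:\mathbb{R}\to[-L,L]$. By the Arzel\`a--Ascoli theorem, it is a compact metrizable space under locally uniform convergence. On $\mathcal{M}\times\Gamma$, define
\[
Q(\mu,\gamma)=\E\big(Y-\mu(\xi_\gamma)\big)^2=\E U^2+\E\big(m(\xi_{\go})-\mu(\xi_\gamma)\big)^2,
\]
and let $Q_n(\mu,\gamma)=n^{-1}\sum_i(Y_i-\mu(u_i(\gamma)))^2$. The law of large numbers is uniform over a family that is continuous in a parameter from a compact metric space and has an integrable envelope \citep[Example 19.8]{vdv}. The envelope here is $(|Y|+L)^2$, so $Q$ is continuous and $\sup|Q_n-Q|=o_p(1)$.

By \eqref{eq:fit} and the triangle inequality, $\sqrt{2F(u(\gamma))/n}=\sqrt{Q_n(m_\gamma,\gamma)}+O(h)$ uniformly in $\gamma$. Comparing with $\go$, all minimizers $\widehat\gamma^{or}$ therefore satisfy
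\[
Q(m_{\widehat\gamma^{or}},\widehat\gamma^{or})\le Q(m_{\go},\go)+o_p(1)=\E U^2+o_p(1),
\]
with a common remainder. For each $\epsilon>0$, \eqref{eq:id} shows that the minimum of $Q$ over the compact set $\{(\mu,\gamma):\|\gamma-\go\|_1\ge\epsilon\}$ exceeds $\E U^2$. Hence the minimizers converge to $\go$ in probability. Since $\widehat\beta^{or}_i=\widehat\gamma^{or}_{C_i}$, every oracle estimator is interior to $\mathcal{T}_n$ with probability tending to one.

\emph{Exactness of the penalty.} H\"older's inequality and the count in Step 1 of Lemma \ref{lem:lip} give, uniformly in $j$ and $\gamma$,
\begin{equation}\label{eq:sigma}
\sigma_j^2\lesssim1+\Big(\frac1{nh}\sum_{l=1}^n|Y_l|^q\Big)^{2/q}=O_p(h^{-2/q})=o_p(n^{1/q}).
\end{equation}
A union bound on the sub-Gaussian tails gives $R_n=O_p(\sqrt{\log n})$, and $R_n$ is bounded if $X$ is. In either case of the theorem, Lemma \ref{lem:emp} and \eqref{eq:sigma} show that
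\[
\Lambda_n=R_n\sup_{\gamma\in\Gamma}\max_j\big(|Y_j|+\sigma_j^2\big)=o_p(n^\alpha)=o_p(\lambda).
\]

Let $(\beta,\gamma)\in\mathcal{T}_n$ and $\Pi=\sum_i\|\beta_i-\gamma_{C_i}\|_1$. The centers are at least $D/2$ apart, and $\|\beta_i-\gamma_{C_i}\|_1\le h^2<D/4$. Thus $\gamma_{C_i}$ is the center nearest to $\beta_i$, and the penalty equals $\lambda\Pi$. The displacements $d_i=(\beta_i-\gamma_{C_i})^\top Z_i$ satisfy $|d_i|\le R_n\|\beta_i-\gamma_{C_i}\|_1\le h^2$. By \eqref{eq:lip},
\[
\pss(\beta,\gamma)=F(u(\gamma)+d)+\lambda\Pi\ge F(u(\gamma))+\big(\lambda-O(\Lambda_n)\big)\Pi ,
\]
which proves \eqref{eq:exact}. At an oracle estimator the criterion equals $\min_{\gamma\in\Gamma}F(u(\gamma))$. The right side of \eqref{eq:exact} exceeds this value unless $\Pi=0$ and $\gamma$ minimizes $F(u(\cdot))$, that is, unless $(\beta,\gamma)$ is an oracle estimator.

Finally, $\|\beta_i-\gamma_{C_i}\|_1\le2\phi_n$ on $B_n\times\Gamma_n$, and $\phi_nR_n/h^2=O_p((\log n)^{-1/2})$. Hence $B_n\times\Gamma_n\subset\mathcal{T}_n$ with probability tending to one. \qed

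\begin{rem}\label{rem:fixed}
Consider one competitor in $\mathcal{T}_n$ for each $n$, with $\gamma$ and the differences $\beta_i-\gamma_{C_i}$ nonrandom. For $l\ne j$, the conditional probability of $l\sim j$ given observation $l$ is at most $6Lh$. Thus $\E[|Y_j|+\sigma_j^2]$ is bounded. By Markov's inequality, the right side of \eqref{eq:lip} is $O_p(\sqrt{\log n}\,\Pi)$. So the inequality in \eqref{eq:exact} holds at this competitor, with probability tending to one, for every $\alpha>0$.
\end{rem}

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}

\emph{The model.} Let $\psi$ be smooth and nonincreasing on $\mathbb{R}$, constant on $(-\infty,1]$, positive on $(-\infty,2)$, and zero on $[2,\infty)$, with $\int_0^2\psi=1$. Take two equally likely classes. Let $X\in[0,2]$ have density $\psi(x)$ in Class 1 and $\psi(2-x)$ in Class 2. Choose $\kappa$ with $q<\kappa<\min\{1/\alpha,2q\}$, and set
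\[
Y=X+I(C=2)+U,\qquad P(|U|>t)=(1+t)^{-\kappa}\quad(t\ge0),
\]
with $U$ symmetric and independent of $(X,C)$. Then $\E|Y|^q<\infty$ and $m(x)=x$. The slope is common and equals one. The only free parameter is the intercept $\theta\in\Gamma=[1/2,3/2]$ of Class 2, whose true value is $1$. Any bandwidth in A1 may be used.

The index $\xi_\theta=X+\theta I(C=2)$ has density
\[
f_\theta(x)=\tfrac12\big[\psi(x)+\psi(2+\theta-x)\big]\ge\tfrac12\psi(7/4)>0\quad\text{on its support }[0,2+\theta],
\]
which gives A5. The function $\pi_\theta(x)=P(C=2\mid\xi_\theta=x)=\psi(2+\theta-x)/(2f_\theta(x))$ is smooth on the compact convex set $\{(x,\theta):\theta\in\Gamma,\ 0\le x\le2+\theta\}$. We have $W_*=I(C=2)$ and $m(\xi_1)=\xi_\theta+(1-\theta)W_*$. Each $M_{s,t}$ is therefore a polynomial in $x$, $\theta$, $w_*$, and $\pi_\theta(x)$, which gives A3. Since $0<\pi_\theta<1$ on $(\theta,2)$, $W_*$ is not a function of $\xi_\theta$. This gives \eqref{eq:id} and A6. Assumptions A2 and A7 are immediate, A4 is a definition, and the two class means differ at every covariate value, as TFCL require.

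\emph{A subject with a large error.} Among the subjects with $C_j=2$ and $X_j\in[1.6,1.9]$, choose $j$ to maximize $|U_j|$. These subjects form a positive limiting fraction of the sample, so $n^{1/\kappa}=O_p(|U_j|)$. By \eqref{eq:sigma} and the choice of $\kappa$,
\begin{equation}\label{eq:large}
\lambda+\sigma_j=o_p(|U_j|).
\end{equation}
This estimate and those below are uniform in $\theta\in\Gamma$ and in the index $i$.

The interval $[u_j-2h,u_j+2h]$ lies in $(3/2+\theta,2+\theta)$, where only Class 2 occurs. There $f_\theta$ equals the constant $f_0=\psi(0)/2$, and $m_\theta(x)=x+1-\theta$. In particular, $e_j=U_j$. For $|u_i-u_j|\le h$, Lemma \ref{lem:emp} and $\int xK(x)\,dx=0$ give $S_i(u)=nh(f_0+o_p(1))$ and
\[
\mh_i(u)-m_\theta(u_i)=\frac1{S_i(u)}\sum_{l\ne i}K\Big(\frac{u_l-u_i}{h}\Big)(u_l-u_i+e_l)=o_p(h).
\]
At $v=u$, the two numerators in \eqref{eq:grad} are therefore $e_ie_j$ and $e_ie_j+(u_i-u_j)e_j$, up to errors $o_p(h)|e_j|+O_p(h)(1+|e_i|)$. With \eqref{eq:mom}, this gives
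\[
\partial_jF(u)=\frac{e_j}{nh^2}\sum_ie_ig_j(u_i)+\frac{e_j}{S_j(u)}\sum_i\frac{u_i-u_j}{h}K'\Big(\frac{u_i-u_j}{h}\Big)+o_p(|e_j|)+O_p(\sigma_j).
\]
By Lemma \ref{lem:emp}, the first term is $o_p(|e_j|)$ and the second is $e_j\big(\int xK'(x)\,dx+o_p(1)\big)$. The integral equals $-1$. It now follows from \eqref{eq:large} that
\[
\partial_jF(u)=-U_j(1+o_p(1)),\qquad\text{and}\qquad P\Big(\inf_{\theta\in\Gamma}|\partial_jF(u(\theta))|>\lambda\Big)\longrightarrow1 .
\]

Start from any oracle estimator and move the intercept of subject $j$ by $t\,\mathrm{sgn}(U_j)$, with $t\downarrow0$. The loss falls by $t|\partial_jF(u)|+o(t)$, while the penalty rises by at most $t\lambda$. On the event above, the criterion strictly decreases for all small $t>0$, so the oracle estimator is not a local minimizer. \qed

\end{document}
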